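# Maximizing Profits in n-Node WDM Rings with O(n) Additional Wavelengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a ring or a bidirected ring with $n$ nodes, $k$ wavelengths and integer link capacities, together with $m$ requests that carry profits. We give a deterministic polynomial-time algorithm whose routing earns at least the optimal profit, uses at most $k+345n$ wavelengths, and exceeds no capacity by more than 11. The excess does not depend on $k$, $m$ or the profits, and the guarantee holds even against the configuration linear program. Against that program the order $n$ is best possible. Unless $P=NP$, no polynomial-time algorithm attains the optimal profit with $k+n^{1-\varepsilon}$ wavelengths.

When no constraint may be violated, we obtain a fraction $1-\max\{345n/k,\,12/c_{\min}\}$ of the optimum, where $c_{\min}$ is the least capacity. On undirected rings with $k\ge 345n/\varepsilon$, we obtain a fraction $1-\varepsilon$ for arbitrary capacities. For unit profits we serve all but $O(n\log n)$ of the optimal number of requests. Without capacities, the $O(n)$ bound extends to the subdivisions of any fixed graph, whereas the gap of the linear program can be $n^{2-o(1)}$ in general directed networks.

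**Keywords:** routing, path coloring, additive integrality gap, discrepancy, approximation algorithm

## 1. Introduction

A connection in a wavelength division multiplexing (WDM) network occupies one wavelength, or color, along its whole path. Connections that share a link need different colors. With only $k$ colors, one has to decide which requests to serve, how to route them and how to color them. On a ring, the last decision alone is *NP*-hard (Garey et al., 1980).

Earlier algorithms for rings lose a constant factor. For the number of requests served in an undirected ring without capacities, Wan and Liu (1998) obtained the ratio $e/(e-1)$, Nomikos et al. (2003) obtained $3/2$, and Caragiannis (2009) obtained $4/3$. The last paper also treats profits when routes are prescribed. Li et al. (2005) combined profits, routing and link capacities, and gave 2-approximation algorithms that cut the ring into a chain. For serving all requests with few colors, Kumar (1998) rounded a multicommodity flow and obtained the asymptotic ratios $1+1/e$ for prescribed routes and $3/2+1/(2e)$ for free routes.

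These ratios stay away from 1 however many wavelengths a given ring carries. We ask instead for an additive guarantee, like that of Karmarkar and Karp (1982) for bin packing. For serving all requests, rounding up a basic solution of the configuration linear program costs $O(n^2)$ additional colors, one for each pair of nodes. We know of no better published bound in terms of $n$.

A path can always be replaced by a subpath, so the case of prescribed routes is a set covering problem with ordered replacement, with Dilworth number $d\le n$. For such problems Eisenbrand et al. (2010) proved an additive gap of $O(d^2\log^3 m)$. They also gave examples with gap $\Omega(d\log(m/d))$, so replacement alone cannot give a bound linear in $d$. We show that the gap for rings is $\Theta(n)$.

A ring has nodes $1,\dots,n$, where $n\ge3$, and edges $e_j=(j,j+1)$, with $e_n=(n,1)$. A bidirected ring has two opposite arcs in place of each edge. A *link* is an edge or an arc. Each request joins two distinct nodes and has two routes. A *routing* chooses one route for each of some requests, and the *load* of a link is the number of chosen routes that use it. A routing is *$k$-feasible* if it is $k$-colorable and no load exceeds the capacity of its link. We study two problems of Li et al. (2005).

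**Maximizing Profits in Rings (MPR)**

INSTANCE: a ring, a number $k$ of colors, positive integer capacities, and $m$ requests with positive rational profits $p_1,\dots,p_m$;

QUESTION: Find a $k$-feasible routing of maximum total profit.

**Maximizing Profits in Bidirected Rings (MPBR)**

INSTANCE: the same data for a bidirected ring and directed requests;

QUESTION: Find a $k$-feasible routing of maximum total profit.

In MPBR we allow each arc its own capacity. We may assume that every capacity is at most $k$, and an instance is *without capacities* if all of them equal $k$. Let $OPT$ be the optimal profit, $c_{\min}$ the least capacity and $p_{\max}$ the largest profit.

A *configuration* is a routing with pairwise link-disjoint routes. The *configuration linear program* gives configurations nonnegative weights of total at most $k$. Each request may be covered with weight at most 1, and each link with weight at most its capacity. Its maximum profit is denoted by $OPT^*$. Clearly $OPT\le OPT^*$.

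Our main result is that profit $OPT^*$ can be attained with $k+345n$ colors if each capacity may be exceeded by 11. The main idea is to let each color cut the ring at its own node. Routes then become horizontal segments in an $n\times n$ grid, and the number of colors is controlled by the number of segments that a monotone staircase can meet. We round so that all these numbers change by $O(n)$. The constant is not optimized, and the resulting ratios improve on the known ones only when $k$ is a large multiple of $n$.

Section 2 develops the rounding method, and Section 3 proves the main theorem. Section 4 derives algorithms that violate no constraint. Section 5 treats other networks, Section 6 gives the lower bounds, and Section 7 concludes.

## 2. A linear program for routing in rings

We work with a *ring system*: a finite family of rings, in which each request has a list of routes, each a path in one of the rings. MPR has one ring. MPBR has two, one for each direction, and we regard a route as a set of edges in the corresponding ring. When we discuss a single ring, $n$ is its number of nodes.

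### 2.1. Constructing the program

Let a path $P$, read clockwise, run from $a(P)$ to $b(P)$. Call it *inner* if $a(P)<b(P)$ and *wrapping* otherwise. The wrapping paths are those that use $e_n$. The *span* of $P$ is

$$J(P)=\begin{cases}\{a(P),\dots,b(P)-1\}&\text{if $P$ is inner},\\ \{a(P),\dots,n\}&\text{if $P$ is wrapping}.\end{cases}$$

Thus $P$ uses the edges $e_j$ with $j\in J(P)$. A wrapping path also uses $e_1,\dots,e_{b(P)-1}$.

An *item* is a triple $(i,P,\sigma)$, where $P$ is a route of request $i$ and $\sigma\in\{1,\dots,n\}$ is a *label*. We require $\sigma\le a(P)$ if $P$ is inner, and $\sigma=b(P)$ if $P$ is wrapping.

A *fractional solution* $x$ has a nonnegative variable for each item and a nonnegative rejection variable $x_{i,0}$ for each request, with

$$x_{i,0}+\sum_{P,\sigma}x_{i,P,\sigma}=1\qquad\text{for every } i. \tag{1}$$

Its profit is $\sum_i p_i(1-x_{i,0})$. Its load on a link is the total value of the items whose routes use that link. Its *height* in a ring $R$ is

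$$h_R(x)=\sum_{\sigma=1}^{n}\ \max_{j}\sum_{(i,P):\,j\in J(P)}x_{i,P,\sigma},$$

where only items of $R$ are counted. For MPR and MPBR we use the program

$$\text{maximize the profit of $x$, subject to the capacities and to } h_R(x)\le k\text{ for every }R. \tag{2}$$

With one auxiliary variable for each maximum, (2) is a linear program of polynomial size.

**Lemma 1.** *Any edge-disjoint routes of distinct requests in a ring can be labelled so that they form items with a common label. Consequently, the value of* (2) *is at least $OPT^*$.*

**Proof:** At most one of the routes is wrapping. If there is none, use the label 1. If $P$ is wrapping, use $\sigma=b(P)$. Every other route $P'$ avoids $e_1,\dots,e_{\sigma-1}$, so $\sigma\le a(P')$.

The spans of these items are disjoint. Each configuration therefore gives a vector of item values with height at most 1 in each ring. Height is subadditive and positively homogeneous, so a weighted sum of these vectors with total weight at most $k$ has height at most $k$. □

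### 2.2. Coloring along staircases

A *staircase* is a nondecreasing function $\varphi:\{1,\dots,n\}\to\{0,\dots,n\}$. It *meets* the item $(i,P,\sigma)$ if $\varphi(\sigma)\in J(P)$.

**Lemma 2.** *Let $\mathcal Q$ be a set of items in one ring. If every staircase meets at most $K$ of them, then their routes can be colored with at most $K$ colors in polynomial time.*

**Proof:** Write $(i,P,\sigma)\prec(i',P',\sigma')$ if $\sigma\ge\sigma'$ and $\max J(P)<\min J(P')$. This is a strict partial order.

The routes in a chain of this order are edge-disjoint. Indeed, their spans are disjoint, and only the last can be wrapping. If the last route $P'$ is wrapping, then each earlier item $(i,P,\sigma)$ has $a(P)\ge\sigma\ge b(P')$. So $P$ also avoids $e_1,\dots,e_{b(P')-1}$.

Now let $\mathcal A\subseteq\mathcal Q$ be an antichain. Define the staircase

$$\varphi(\sigma)=\max\{a(P'):(i',P',\sigma')\in\mathcal A,\ \sigma'\le\sigma\},$$

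where $\max\emptyset=0$. For $(i,P,\sigma)\in\mathcal A$ we have $\varphi(\sigma)\ge a(P)$. If $\varphi(\sigma)>\max J(P)$, then $(i,P,\sigma)$ precedes the item that attains this maximum, which is impossible. Hence $\varphi$ meets all of $\mathcal A$, and $|\mathcal A|\le K$.

By the theorem of Dilworth (1950), $\mathcal Q$ splits into at most $K$ chains. They can be found by bipartite matching. Give each chain one color. □

Let $M_\varphi(x)$ be the total value of the items of $R$ that $\varphi$ meets. By the definition of height,

$$M_\varphi(x)\le h_R(x). \tag{3}$$

We express $M_\varphi$ in the grid $\{1,\dots,n\}^2$ of $R$. An item $(i,P,\sigma)$ has a *positive point* at $(\sigma,a(P))$. If $P$ is inner, it also has a *negative point* at $(\sigma,b(P))$. For a set $B$ of cells, let $\Delta_B(x)$ be the signed sum of the item values over all points in $B$. Then

$$M_\varphi(x)=\Delta_{S_\varphi}(x),\qquad\text{where } S_\varphi=\{(\sigma,v):v\le\varphi(\sigma)\}. \tag{4}$$

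For $0\le\ell\le\lceil\log_2 n\rceil$, divide the grid into *blocks of level $\ell$*. The block with index $(\alpha,\beta)$ consists of the cells with $\lceil\sigma/2^\ell\rceil=\alpha$ and $\lceil v/2^\ell\rceil=\beta$. A block below the top level lies in one block of the next level, its *parent*.

**Lemma 3.** *Every $S_\varphi$ is a disjoint union of blocks, at most $6n/2^\ell$ of which have level $\ell$.*

**Proof:** Take the blocks contained in $S_\varphi$ that have no parent contained in $S_\varphi$. They partition $S_\varphi$. At the top level there is only one block and $2^\ell<2n$, so the bound holds.

Let $\ell$ be a lower level, so that $2^\ell<n$. Call a block *mixed* if it meets both $S_\varphi$ and its complement. Each chosen block of level $\ell$ has a mixed parent, and each mixed parent has at most three chosen children.

The set $S_\varphi$ is closed under increasing $\sigma$ and decreasing $v$. If block $(\alpha,\beta)$ meets it, then every block $(\alpha+t,\beta-t)$ of the same level with $t\ge1$ lies inside it. So each value of $\alpha+\beta$ has at most one mixed block. At level $\ell+1$ this gives at most

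$$2\lceil n/2^{\ell+1}\rceil-1\le (n-1)/2^\ell+1\le 2n/2^\ell$$

mixed blocks. □

### 2.3. Rounding a fractional solution

We use the method of Beck and Fiala (1981), with a threshold that grows with the size of a block. Dyadic decompositions such as Lemma 3 are standard in geometric discrepancy (Matoušek, 1999).

Let $F$ be the set of variables that currently lie strictly between 0 and 1. A request is *fractional* if it has a variable in $F$. By (1) it then has at least two, so there are at most $|F|/2$ fractional requests.

Suppose we list fewer than $|F|$ linear functions, among them the sums (1) of the fractional requests. Some nonzero vector supported on $F$ lies in the kernel of all of them. A *move* follows this vector until another variable reaches 0 or 1. It preserves the listed functions, shrinks $F$, and changes no integral variable. Each move adds only polynomially many bits to a common denominator, so any sequence of moves takes polynomial time.

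**Lemma 4.** *Let $x$ be a fractional solution in a ring system, and let $L$ linear functions be given. In polynomial time one can find a fractional solution $x'$, with the same profit and the same values of these functions, such that*

(i) *fewer than $7(L+1)$ requests are fractional;*

(ii) *in each ring $R$, with $n_R$ nodes, the items of value* 1 *are colored with at most $h_R(x)+328n_R$ colors.*

**Proof:** Put $\tau_\ell=16\cdot2^{\ell/2}$. A block of level $\ell$ is *heavy* if it contains more than $\tau_\ell$ points of variables in $F$, counted with multiplicity. Each variable has at most two points, and the blocks of one level are disjoint. The number of heavy blocks in all rings together is therefore at most

$$\sum_{\ell\ge0}\frac{2|F|}{\tau_\ell}=\frac{2+\sqrt2}{8}\,|F|<\frac37|F|.$$

While $|F|\ge14(L+1)$, make a move that preserves the sums (1), the profit, the $L$ given functions, and $\Delta_B$ for every currently heavy block $B$. This is possible because the number of functions is less than

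$$\frac12|F|+\frac1{14}|F|+\frac37|F|=|F|.$$

Let $x'$ be the final vector. It has $|F|<14(L+1)$, which gives (i).

Consider a block $B$ of level $\ell$. The value $\Delta_B$ is unchanged while $B$ is heavy. From the first time that $B$ is not heavy, at most $\tau_\ell$ of its points belong to variables that can still change, and each has a net change less than 1. Hence $|\Delta_B(x')-\Delta_B(x)|\le\tau_\ell$. By (3), (4) and Lemma 3, every staircase of $R$ satisfies

$$M_\varphi(x')\le h_R(x)+\sum_{\ell\ge0}\frac{6n_R}{2^\ell}\tau_\ell=h_R(x)+96(2+\sqrt2)n_R\le h_R(x)+328n_R.$$

The staircase meets at most $M_\varphi(x')$ items of value 1. Lemma 2 now gives (ii). □

## 3. An algorithm with O(n) additional colors

Lemma 4 leaves $O(n)$ fractional requests. We can afford a new color for each, but serving all of them could add $\Theta(n)$ to a load. The next lemma avoids this. Its uncrossing step comes from ring loading (Schrijver et al., 1998; Wilfong and Winkler, 1998). We use the facts that interval matrices, and incidence matrices of unions of two laminar families, are totally unimodular (Schrijver, 2003).

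Let $P_i^+$ and $P_i^-$ be the two routes of request $i$, viewed as complementary sets of edges. In MPBR, $P_i^+$ is the clockwise route.

**Lemma 5.** *Suppose $y_i^+,y_i^-\ge0$ and $y_i^++y_i^-\le1$ for all $i$. In polynomial time one can find a* 0–1 *vector $Y$, with $Y_i^++Y_i^-\le1$ and at least the profit of $y$, such that for every $j$ and each sign*

$$\sum_{i:\,e_j\in P_i^\pm}Y_i^\pm<\sum_{i:\,e_j\in P_i^\pm}y_i^\pm+6.$$

*Only routes with positive $y$-value are chosen.*

**Proof:** Call $i$ *split* if both its values are positive. Suppose $i\ne i'$ are split and $P_i^+\subseteq P_{i'}^+$, so that $P_{i'}^-\subseteq P_i^-$. Let $\delta=\min\{y_i^-,y_{i'}^+\}$. Transfer $\delta$ from $y_i^-$ to $y_i^+$, and from $y_{i'}^+$ to $y_{i'}^-$. The profit is unchanged, no load of either sign increases, and fewer requests are split. Repeat this while possible.

The paths $P_i^+$ of the split requests are now pairwise non-nested, so their first nodes are distinct. Order these requests by first node. If one of the paths contains $e_j$, and another starts on it at or before node $j$, then the second also contains $e_j$, since otherwise it would be nested in the first. Thus the split requests with $e_j\in P_i^+$ form a cyclic interval of the order. Those with $e_j\in P_i^-$ form the complementary interval.

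For the split requests, impose $Y_i^++Y_i^-\le1$. Also require each prefix sum of $Y^+$, and each prefix sum of $Y^-$, to lie between the floor and the ceiling of its current value. These constraints come from two laminar families, so there is an integral solution of no smaller profit. A sum over a cyclic interval is a signed combination of at most three prefix sums. Each load therefore grows by less than 3.

Every other request has at most one positive value, and we treat the two signs separately. The loads of the inner paths form an interval matrix. So these paths can be rounded with no loss of profit and with each load growing by less than 1.

A wrapping path uses $e_j$ exactly when $a(P)\le j$ or $b(P)>j$, and the two cases exclude each other. As $j$ varies, each case defines a nested family. So the wrapping paths can be rounded with no loss of profit and with each load growing by less than 2. The total growth is less than $3+1+2=6$. □

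**Algorithm: Staircase Rounding (SR)**

INPUT: an instance of MPR or MPBR, and a number $\theta\in(0,1]$;

OUTPUT: a colored routing.

*Step 1:* Solve (2). Multiply the item values by $\theta$ and adjust the rejection variables to satisfy (1);

*Step 2:* Apply Lemma 4, preserving all link loads. Accept the items of value 1 with their colors. In MPBR, use the same colors in both directions;

*Step 3:* For the fractional requests, sum the values of each route over its labels and apply Lemma 5. Give each chosen route a new color.

**End of SR**

**Theorem 6.** *For* MPR *and* MPBR*, algorithm* SR *with $\theta=1$ runs in polynomial time and returns a routing of profit at least $OPT^*$. The routing uses at most $k+345n$ colors and exceeds no capacity by more than* 11.

**Proof:** We analyse a general $\theta$. By Lemma 1, the profit after Step 1 is at least $\theta\,OPT^*$, and it never decreases.

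Step 2 uses at most $\theta k+328n$ colors. There are at most $2n$ links, so Step 3 adds fewer than $7(2n+1)\le17n$ colors.

After Step 2, a link of capacity $c$ has fractional load at most $\theta c$. Step 3 adds less than 6 for each sign. The output therefore satisfies

$$\text{profit}\ge\theta\,OPT^*,\qquad \text{colors}\le\theta k+345n,\qquad \text{load}<\theta c+12. \tag{5}$$

Take $\theta=1$ and recall that loads and capacities are integers. □

The proof also applies when each request has one prescribed route. Let $\chi^*$ be the least total weight of configurations that cover every request with weight 1. For prescribed routes, this is the fractional chromatic number of the circular-arc graph that they define.

**Corollary 7.** *On a ring or bidirected ring with no capacity constraints, with free or prescribed routes, all requests can be served with at most $\lceil\chi^*\rceil+345n$ colors in polynomial time.*

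**Proof:** Give every request profit 1 and run SR with $\theta=1$ for $k=1,\dots,m$. For $k=\lceil\chi^*\rceil$ we have $OPT^*=m$, so all requests are served. Among the outputs that serve all requests, return one with the fewest colors. □

## 4. Approximation algorithms for MPR and MPBR

We now require the output to be $k$-feasible.

**Theorem 8.** (i) *For* MPR *and* MPBR*, one can find in polynomial time a $k$-feasible routing of profit at least*

$$\Bigl(1-\max\Bigl\{\frac{345n}{k},\frac{12}{c_{\min}}\Bigr\}\Bigr)OPT^*.$$

*Without capacities, the factor is $1-345n/k$.*

(ii) *Fix $0<\varepsilon<1$. For instances of* MPR *with $k\ge345n/\varepsilon$ and arbitrary capacities, one can find in polynomial time a $k$-feasible routing of profit at least $(1-\varepsilon)OPT$.*

**Proof:** For (i), let $\theta$ be the stated factor. If $\theta\le0$, return the empty routing. Otherwise run SR and apply (5).

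Part (ii) follows from (i) if $c_{\min}\ge12/\varepsilon$. If $k<12/\varepsilon^2$, a feasible routing has at most $kn\le k^2$ paths, and exhaustive search takes polynomial time. We may therefore assume $c_{\min}<12/\varepsilon\le\varepsilon k$.

Let $e$ be an edge of capacity $c_{\min}$. Try every set of at most $c_{\min}$ requests routed through $e$ that respects the capacities. For each set, choose a most profitable set of other requests that can be routed in the chain obtained by deleting $e$, within the remaining capacities. This problem has an interval matrix, so it can be solved exactly. The best trial has profit at least $OPT$.

The paths in the chain have load at most $k$ and are therefore $k$-colorable. The whole routing thus needs at most $k+c_{\min}$ colors. Its $k$ most profitable color classes retain a fraction at least $k/(k+c_{\min})\ge1-\varepsilon$ of the profit. □

When a color carries many short paths, losing $O(n)$ colors can mean losing many more than $n$ requests. Rounding within the columns of the grid avoids this. We use the grouping and halving argument of Bohus (1990).

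**Theorem 9.** *For* MPR *and* MPBR*, with any $k$ and any capacities, one can find in polynomial time a $k$-feasible routing of profit at least $OPT^*-O(n\log n)\,p_{\max}$.*

**Proof:** We may assume $k\le m$, since configurations can be split into single routes of total weight at most $m$. Let $x$ be optimal for (2). In each ring, let $\Lambda_{\sigma,j}(x)$ be the total value of the items with label at most $\sigma$ whose spans contain $j$. For $2\le v\le n$,

$$\Lambda_{\sigma,v}-\Lambda_{\sigma,v-1}=\Delta_{\{1,\dots,\sigma\}\times\{v\}}. \tag{6}$$

*Rounding.* All our moves preserve the sums (1), the profit, the link loads and all $\Lambda_{n,j}$. Apart from (1), these are at most $M=4n+1$ functions. At first we also preserve $\Delta_B$ for every single cell $B$. This reduces $|F|$ to $O(n^2)$ without changing (6).

We then work in phases. Let $f=|F|$ at the start of a phase. In each column $v$, sort the points of the variables in $F$ by label. Cut this list into consecutive groups of 32, leaving fewer than 32 points at the end. During the phase we preserve the signed sum of each full group. There are at most $f/16$ such groups. While $|F|\ge\max\{f/2,4M\}$, the number of preserved functions is at most $(\frac12+\frac18+\frac14)|F|$, so a move exists.

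After $O(\log n)$ phases we reach a vector $x'$ with $|F|<4M$. An initial part of a list consists of full groups and fewer than 32 further points. So one phase changes each function (6) by less than 32. The total change is at most some integer $d=O(\log n)$.

Let $\hat x$ keep only the items of value 1 in $x'$. It respects the capacities, and the profit lost is $O(n)p_{\max}$.

*Coloring.* Fix a ring. Since $h_R(x)\le k$, there are numbers $z_\sigma$ with sum $k$ such that $z_\sigma\ge\Lambda_{\sigma,j}(x)-\Lambda_{\sigma-1,j}(x)$ for all $j$. Put

$$W(\sigma,j)=z_1+\dots+z_\sigma-\Lambda_{\sigma,j}(x)+\Lambda_{\sigma,j}(x'-\hat x).$$

This is nondecreasing in $\sigma$, with $W(0,j)=0$ and $W(n,j)=k-\Lambda_{n,j}(\hat x)$. To the items of $\hat x$ add $\lfloor W(\sigma,j)\rfloor-\lfloor W(\sigma-1,j)\rfloor$ dummy items with label $\sigma$ and span $\{j\}$. Every $j$ now lies in exactly $k$ spans. The number of these with label at most $\sigma$ is

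$$N(\sigma,j)=\lfloor z_1+\dots+z_\sigma+\Lambda_{\sigma,j}(x')-\Lambda_{\sigma,j}(x)\rfloor.$$

By (6), $|N(\sigma,v)-N(\sigma,v-1)|\le d$.

For $2\le v\le n$, equally many spans end at $v-1$ and begin at $v$. Let their labels be $\alpha_1\le\dots\le\alpha_r$ and $\gamma_1\le\dots\le\gamma_r$, respectively. The bound on $N$, applied with $\sigma=\alpha_{t+d}$, shows that $\gamma_t\le\alpha_{t+d}$ for $t\le r-d$. Join these pairs, and join the at most $d$ remaining pairs arbitrarily.

This partitions the items into $k$ sequences with consecutive spans. In all but at most $nd$ sequences the labels never increase. The real items of such a sequence form a chain in the order of Lemma 2, so they can share a color. In each other sequence, delete the wrapping path if there is one. The remaining real paths are inner and have disjoint spans, so they too can share a color. At most $nd$ paths are deleted in each ring. □

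## 5. Routing in networks of fixed shape

Let $G$ be a simple undirected or directed network with $q$ links, in which a request may use any simple path between its nodes. Define $OPT^*$ as before.

A *turn* at a node $v$ is a pair of links that can be consecutive at $v$ on a simple path. A *pattern* chooses a maximal set of pairwise disjoint turns at every node. Let $D$ be the number of patterns. In an undirected or bidirected network, a node with two neighbors offers only one choice. Hence $D=O(1)$ and $q=O(n)$ for the $n$-node subdivisions of a fixed graph.

**Theorem 10.** *In time polynomial in $D$ and the input size, one can find a routing of profit at least $OPT^*$ that uses at most $k+328D(q+2)+7(q+1)$ colors and exceeds each capacity by less than $7(q+1)$. In particular, if loads are unconstrained, $k+O(n)$ colors suffice on undirected or bidirected subdivisions of a fixed graph.*

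**Proof:** The turns of a pattern partition the links into open and closed trails. Regard each closed trail as a ring. Close each open trail into a ring with two additional edges that no route uses. Each ring has at most $q+2$ nodes. Form the ring system of all trails of all patterns. The routes of a request are the subtrails that are simple paths serving it.

Maximize the profit subject to the capacities of $G$, to $h_R(x)\le\kappa_\pi$ for each ring $R$ of each pattern $\pi$, and to $\sum_\pi\kappa_\pi\le k$. The turns used by a configuration are disjoint at each node, so they extend to a pattern. The argument of Lemma 1 then shows that this program has value at least $OPT^*$.

Apply Lemma 4, preserving the $q$ link loads of $G$. The rings of one pattern $\pi$ use disjoint links of $G$, so they can share $\kappa_\pi+328(q+2)$ colors. Use separate colors for different patterns. Finally, serve each of the fewer than $7(q+1)$ fractional requests on any of its routes with a new color. □

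## 6. Lower bounds

All instances in this section have unit profits and no capacity constraints.

Call a tripartite graph $H$ *balanced* if each vertex has equally many neighbors in the two other parts. Then each pair of parts is joined by the same number $k_0$ of edges. A *triangle decomposition* partitions the edges into triangles. A *fractional* one gives the triangles nonnegative weights that sum to 1 on each edge.

Given $T\ge1$, $k\ge Tk_0$ and $n\ge T|V(H)|+3$, we build an instance of MPR from $T+1$ disjoint *pieces*. The first $T$ are copies of $H$. The last is a triangle whose edges have multiplicity $k-Tk_0$. Place the vertices clockwise in three groups: the first parts of all pieces, then the second parts, then the third parts. List the pieces in the same order in each group, and put any spare nodes at the end of the third group. Each of the $3k$ edges becomes a request.

**Lemma 11.** *Let $H$ be balanced. If it has a triangle decomposition, then $OPT=3k$. If it has a fractional one, then $OPT^*=3k$. If it has no triangle decomposition, then a routing with $K$ colors serves at most $2K+k-T$ requests.*

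**Proof:** The three requests of a triangle can be routed edge-disjointly, once around the ring. This proves the first two assertions.

Call the three ring edges between the groups *trunks*. Every route uses a trunk, so a color class has at most three routes. Call the class *full* if it has three. Each of them then uses exactly one trunk. They therefore run clockwise from $u$ to $v$, from $v'$ to $w$ and from $w'$ to $u'$, where $u'\le u$ lie in the first group, $v\le v'$ in the second and $w\le w'$ in the third. The indices of their pieces are nondecreasing around this cycle, so all three lie in one piece.

Suppose all requests of a copy of $H$ lie in full classes. Since $H$ is balanced, the sum of $v'-v$ over these classes is zero. Hence $v'=v$ in each class, and likewise $w'=w$ and $u'=u$. The classes then form a triangle decomposition.

If no decomposition exists, each copy of $H$ therefore has at most $k_0-1$ full classes. There are at most $k-T$ full classes in total, which gives the bound. □

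Let $H_0$ be the graph of the barycentric subdivision of the six-vertex triangulation of the projective plane. Its three parts are the 6 vertices, 15 edges and 10 faces of the triangulation, and adjacency is strict inclusion. It is balanced, with 31 vertices and $k_0=30$. Its triangles are exactly the faces of the subdivision, and each edge lies in two of them. Weight $1/2$ on every triangle is thus a fractional decomposition.

An integral decomposition would select exactly one of the two triangles at each edge. Orient the selected triangles in the order vertex, edge, face, and the others in the opposite order. This would orient the projective plane coherently. So $H_0$ has no triangle decomposition.

**Theorem 12.** (i) *Let $n\ge34$, $k\ge30$ and $T=\min\{\lfloor(n-3)/31\rfloor,\lfloor k/30\rfloor\}$. There is an instance of* MPR *with $OPT^*=3k$ and $OPT\le3k-T$, in which profit $OPT^*$ requires at least $k+T/2$ colors.*

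(ii) *Fix $0<\varepsilon<1$ and assume $P\ne NP$. No polynomial-time algorithm for* MPR *with unit profits always attains profit $OPT$ with at most $k+n^{1-\varepsilon}$ colors. Nor can one always attain profit $OPT-n^{1-\varepsilon}$ with $k$ colors.*

**Proof:** For (i), apply Lemma 11 to $H_0$.

For (ii), we use the theorem of Colbourn (1984) that deciding whether a tripartite graph $H$ has a triangle decomposition is *NP*-complete. An unbalanced graph has none, so assume that $H$ is balanced. Take the least integer $T>(4|V(H)|)^{1/\varepsilon}$, and put $k=Tk_0$ and $n=T|V(H)|+3$. The instance has polynomial size, and $n^{1-\varepsilon}<T/2$.

If $H$ has a decomposition, then $OPT=3k$. Otherwise, by Lemma 11, $k+n^{1-\varepsilon}$ colors serve fewer than $3k$ requests, and $k$ colors serve at most $3k-T$. Either algorithm would distinguish the two cases. □

For $k\ge n$, part (i) shows that the term $O(n)$ in Theorem 6 and Corollary 7, and the term $O(n/k)$ in Theorem 8(i), have the optimal order relative to the linear program. It also shows that Theorem 9 is tight up to its logarithm. We finally show that Theorem 10 needs some dependence on the shape of the network.

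**Theorem 13.** *There are arbitrarily large directed networks, with $n$ nodes and all in-degrees and out-degrees at most* 2*, and instances on them in which profit $OPT^*$ requires $k+n^{2-o(1)}$ colors.*

**Proof:** A *station* of depth 0 is a single node, called a leaf, which is both its entry and its exit. A station of depth $t+1$ consists of two stations $S_0,S_1$ of depth $t$, two new disjoint arcs $g_0,g_1$, a new entry and a new exit. For $b=0,1$, add arcs to the tail of $g_b$ from the new entry and from the exit of $S_{1-b}$. Also add arcs from the head of $g_b$ to the new exit and to the entry of $S_b$.

A path from outside the station to a leaf of $S_b$ must use $g_b$. A path from such a leaf to the outside must use $g_{1-b}$. Hence a path arriving at leaf $v$ and a path leaving leaf $v'\ne v$ share an arc in the smallest station that contains both leaves. If $v=v'$, the direct arriving and leaving paths are arc-disjoint.

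Join three stations cyclically, with one arc from each exit to the next entry. Place the parts of a tripartite graph on their leaves, and make each edge a request from one station to the next. Each request uses the arc leaving its first station, so a color serves at most three requests. By the preceding paragraph, three requests can share a color exactly when they form a triangle.

By Ruzsa and Szemerédi (1978), there are tripartite graphs on $N$ vertices that are edge-disjoint unions of $T=N^{2-o(1)}$ triangles and have no other triangle. Replace each vertex by 15 vertices, and each triangle by a copy of $H_0$ within the three corresponding sets. Every triangle of the new graph lies in one copy, so at most $29T$ triangles are edge-disjoint.

Use this graph in a network with $n=O(N)$ nodes, and put $k=30T$. The fractional decompositions give $OPT^*=3k$. But $K$ colors serve at most $2K+29T$ requests, so profit $3k$ requires $K\ge k+T/2$. □

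## 7. Conclusion

On an $n$-node ring, the worst-case number of additional colors needed to match the configuration linear program is $\Theta(n)$. The upper bound is algorithmic and allows arbitrary profits, with a constant excess on each capacity. As a result, MPR can be solved to any fixed accuracy once $k$ is a sufficiently large multiple of $n$.

We have not determined the best constant in Theorem 6, whether the logarithm in Theorem 9 is necessary, or whether Theorem 8(ii) holds for bidirected rings with small capacities.
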